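# The Cost of Learning Chaotic Area-Preserving Maps of the Torus via Autonomous Vector Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the time-one flow of an autonomous vector field can fit a $C^2$ area-preserving diffeomorphism of the two-torus. Chen and Tao (2021) support learning maps instead of vector fields by observing that no smooth autonomous Hamiltonian generates the standard map. We determine how far this observation can be strengthened. It yields no floor for the mean-square loss: every such map is fitted with loss $\varepsilon^2$ by a Hamiltonian flow of mean speed $O(1/\varepsilon)$. Chaos instead forces the flow to be fast. If the map has positive metric entropy, every Lipschitz field with loss $\varepsilon^2$ has mean speed at least $c\,\varepsilon^{-1}\log^{-5/2}(1/\varepsilon)$, so the exponent is sharp. If the map has positive topological entropy, the loss of Hamiltonian flows, weighted by the $\alpha$-th power of the speed, has a positive floor exactly when $\alpha\ge1$. Loss $\varepsilon^2$ then requires $\|\nabla H\|_\infty\ge c\,\varepsilon^{-2}$ for small $\varepsilon$. The last two statements hold for the standard map at every nonzero parameter.

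## 1. Introduction

Suppose we observe pairs $(x,\phi(x))$, where $x$ is uniform on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and $\phi$ is a $C^2$ area-preserving diffeomorphism. These assumptions stand throughout. One may learn $\phi$ directly, as the generating function neural network (GFNN) of Chen and Tao (2021) does. One may also learn a time-independent Lipschitz vector field $X$ and predict with its exact flow $f^t$. The one-step error and the loss are then

$$e(x)=\operatorname{dist}(f^1x,\phi x),\qquad \mathcal L(X)=\int e(x)^2\,dx .$$

The first advantage that Chen and Tao list for learning maps is generality. Their test case (Sec. 4.4 there) is the standard map, which in our units is

$$\phi_K(q,p)=(q+P,\,P),\qquad P=p+\tfrac{K}{2\pi}\sin 2\pi q .$$

It has the elementary modified generating function $S(q,P)=\frac12P^2+\frac K{4\pi^2}\cos2\pi q$. It is not an autonomous Hamiltonian flow, since such flows are never chaotic in two dimensions.

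That argument excludes $\mathcal L=0$, whereas training only seeks a small loss. We ask whether a small loss is possible and what it costs. Our main measure of cost is the *mean speed*, the average distance travelled between two samples:

$$\ell(x)=\int_0^1|X(f^tx)|\,dt,\qquad V(X)=\int\ell(x)\,dx .$$

Always $V(X)\le\|X\|_\infty$. For the field of a Hamiltonian $H$ we have $V=\|\nabla H\|_{L^1}$.

**Example 1.** The map $\phi_0(q,p)=(q+p,p)$ is not a flow on $\mathbb T^2$ either, because it is not homotopic to the identity. Yet the Hamiltonian $p^2/2$ on $|p|\le\frac12$, smoothed near $|p|=\frac12$, reproduces it outside an arbitrarily thin strip with speed at most 1. So failing to be a flow need not cost anything.

Chaos does have a cost.

**Theorem 1** (Informal version of Thms. 2 and 4). *If $\phi$ has positive metric entropy with respect to area, then for small $\varepsilon$*

$$\frac{c}{\varepsilon\log^{5/2}(1/\varepsilon)}\ \le\ \inf\{V(X):\mathcal L(X)\le\varepsilon^2\}\ \le\ \frac C\varepsilon .$$

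*The infimum may be taken over all Lipschitz fields or over smooth Hamiltonian fields.*

Here and below, $c,C>0$ and the threshold for "small $\varepsilon$" depend only on $\phi$. In particular they do not depend on any derivative of $X$.

**Contributions:**

- (Construction) *Autonomous Hamiltonian flows reach loss $\varepsilon^2$ at mean speed $O(1/\varepsilon)$.*
- (Lower bounds) *Positive metric entropy makes this rate optimal up to logarithms. Positive topological entropy gives a floor for a speed-weighted loss of Hamiltonian flows, with the sharp weight.*
- (Application) *For the standard map, the floor holds at every $K\ne0$, and the exponent of the mean speed is sharp at generic large $K$.*

### 1.1 Related Works and Discussion

Hamiltonian neural networks (Greydanus et al., 2019) learn autonomous fields. Dupont et al. (2019) pointed out that non-crossing trajectories limit neural ODEs. Time-dependent fields are universal in $L^p$ in dimension at least two (Li et al., 2023).

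The closest obstructions concern stronger metrics than ours. Surface flows have zero entropy (Young, 1977). Some Hamiltonian maps are far from all autonomous ones in Hofer's metric (Polterovich and Shelukhin, 2016; Khanevsky, 2022). Some are not uniform limits of autonomous maps, even though their entropy is zero (Brandenbursky and Khanevsky, 2021). These results do not control a mean-square loss, which tolerates large errors on small sets. In the other direction, near-identity maps are well approximated by flows (Neishtadt, 1984; Gelfreich and Vieiro, 2018), with an accuracy limited by the distance to the identity. We fix the map and let the error tend to zero. We know of no earlier rate for this problem.

Several ingredients are borrowed. The qualitative possibility of approximation in measure is in the spirit of Halmos (1944) and Anosov and Katok (1970); our contribution there is the rate. The construction uses the cell permutations of Lax (1971) and a routing idea of Pach and Wenger (2001). The proof of Thm. 4 adapts Leighton's (1984) method of bounding crossings by routing a complete graph, in the randomized form of Kolman and Matoušek (2004). Our routes follow stable and unstable manifolds, as in Hopf's argument for ergodicity. The subdivision trick in Lemma 5 goes back to Sinden (1966).

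## 2. Methods

### 2.1 Speed-Weighted Losses

Let $L\ge1$ be a Lipschitz constant for both $\phi$ and $\phi^{-1}$. A flow can hide large errors in regions that it crosses quickly, because few samples fall there. To detect this, define

$$w(x)=1+|X(x)|+|X(f^1x)|,\qquad \mathcal L_\alpha(X)=\int e^2w^\alpha\,dx\quad(\alpha\ge0).$$

Thus $\mathcal L_0=\mathcal L$, and $\mathcal L_\alpha$ increases with $\alpha$.

### 2.2 Fitting a Map by an Autonomous Flow

**Theorem 2** (no floor for the loss). *For all $\varepsilon,\eta\in(0,1)$ there are*

*(a) a smooth Hamiltonian $H:\mathbb T^2\to\mathbb R$ with $\|\nabla H\|_{L^1}\le C/\varepsilon$, and*

*(b) a smooth vector field $X$ with $\|X\|_\infty\le C/\varepsilon$,*

*each of whose flows satisfies $e\le\varepsilon$ outside a set of area $\eta$. Moreover, for $\alpha<1$ the infimum of $\mathcal L_\alpha$ over smooth Hamiltonians is zero.*

Since $e\le1$, using $\varepsilon/2$ and $\eta=\varepsilon^2/2$ gives $\mathcal L\le\varepsilon^2$.

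The proof is in Appendix A.1. We replace $\phi$ by a permutation of cells of size about $\varepsilon$. A point drifts slowly through its cell and then runs to the next cell along a thin channel. The channels are kept disjoint by sending all of them, side by side, through the whole grid. This is the source of the length $1/\varepsilon$.

## 3. Lower Bound Analysis

We first show that the restriction $\alpha<1$ in Thm. 2 is necessary.

**Theorem 3** (a floor for the weighted loss). *Suppose $\phi$ has positive topological entropy. Then every divergence-free Lipschitz field satisfies $\mathcal L_1(X)\ge c$. Consequently, if such a field has $\mathcal L(X)\le\varepsilon^2$, then*

$$1+2\|X\|_{L^s}\ge c\,\varepsilon^{-2(1-1/s)},\qquad 1<s\le\infty .$$

The idea (Appendix A.2) is to count how often a trajectory crosses a horseshoe in unit time. Where the flow follows $\phi$, this count doubles after a fixed number of steps. Its average cannot grow, because the flow preserves area. So a fixed fraction of the crossings must come with a large error.

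Thm. 3 says nothing at $s=1$, and it needs area preservation. Our main result bounds the mean speed of arbitrary fields. Write $\gamma_x=\{f^tx:0\le t\le1\}$, and let $\mathcal N_r(\gamma_x)$ be its closed $r$-neighborhood. A *basic set* is a transitive, locally maximal, compact hyperbolic set.

**Theorem 4** (lower bound on the mean speed). *Let $X$ be any Lipschitz field with $\mathcal L(X)\le\varepsilon^2$, where $\varepsilon$ is small.*

*(a) If $\phi$ has positive metric entropy with respect to area, then*

$$V(X)\ge\frac{c}{\varepsilon\log^{5/2}(1/\varepsilon)} .$$

*Moreover, with $r=C\varepsilon\log^{1/2}(1/\varepsilon)$,*

$$\int\operatorname{area}\big(\mathcal N_r(\gamma_x)\big)\,dx\ge\frac c{\log^2(1/\varepsilon)} .\tag{1}$$

*(b) If $\phi$ has a basic set of Hausdorff dimension $D>3/2$, then*

$$V(X)\ge c\,\varepsilon^{-\theta}\log^{-2-\theta/2}(1/\varepsilon),\qquad\theta=\frac{4D-6}{4-D},$$

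*where $c$ and the threshold for $\varepsilon$ also depend on the basic set.*

The intuition behind the proof (Appendix A.3) is as follows. Hyperbolicity joins two random points by $O(\log(1/\varepsilon))$ steps of $\phi^{\pm1}$ and two tiny jumps. An accurate flow turns this chain into a path made of flow arcs and tiny connectors. We use such paths to draw a graph that does not embed in the torus, so two independent paths must meet. Their flow arcs almost surely do not meet each other. Hence a flow arc hits an independent tiny target with substantial probability, and so it must be long.

**Remark 1.** Inequality (1) shows that the detours of Thm. 2 are unavoidable. Between two consecutive samples, an average trajectory comes within $r$ of an inverse-polylogarithmic fraction of the entire phase space.

## 4. Application: the Standard Map

We use three results on $\phi_K$.

- It has positive topological entropy for every $K\ne0$ (Oliveira, 2024).
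- For $K$ in a residual subset of some half-line $[K_0,\infty)$, it has basic sets of Hausdorff dimension arbitrarily close to 2 (Gorodetski, 2012).
- According to a recent preprint, it has positive metric entropy for all sufficiently large $K$ (OpenAI, 2026).

Let $V_*(\varepsilon)$ denote either of the infima in Thm. 1.

**Corollary 5.** *Let $\phi=\phi_K$.*

*(a) For every $K\neq0$, the infimum of $\mathcal L_\alpha$ over smooth Hamiltonians is positive if and only if $\alpha\ge1$. For small $\varepsilon$, loss at most $\varepsilon^2$ requires $\|\nabla H\|_{L^2}\ge c/\varepsilon$ and $\|\nabla H\|_\infty\ge c/\varepsilon^2$.*

*(b) For $K$ in Gorodetski's residual set, $V_*(\varepsilon)=\varepsilon^{-1+o(1)}$.*

*(c) Given the result of OpenAI (2026), the bounds of Thm. 1 hold for every sufficiently large $K$.*

*Proof.* Combine Thm. 2 with Thm. 3, Thm. 4(b) and Thm. 4(a) respectively. In (b), note that $\theta\to1$ as $D\to2$. ∎

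Part (a) includes the values $K=0.6$ and $K=1.2$ used by Chen and Tao. By Example 1, it fails at $K=0$.

**Remark 2** (network weights). If $X=\sum_i a_i\psi_i$ with scalar features $|\psi_i|\le1$, then $\sum_i|a_i|\ge V(X)$. So Thm. 4 bounds the output weights of a tanh network on $\mathbb T^2$ from below, whatever its depth and width. The target $S$ of GFNN, by contrast, is one fixed analytic function. Hamiltonian structure even hurts here. For $K\ne0$, an unconstrained field reaches loss $\varepsilon^2$ with maximal speed $O(1/\varepsilon)$, while a Hamiltonian field needs at least $c/\varepsilon^2$.

**Remark 3** (scope). The results concern exact flows in two dimensions. They do not restrict a coarse numerical integrator, which is itself a map: one symplectic Euler step for a pendulum is the standard map. We do not determine the optimal power of the logarithm in Thm. 1, or the optimal growth of $\|\nabla H\|_{L^s}$ for $s>1$.

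## References

- Anosov, D. V. and Katok, A. B. New examples in smooth ergodic theory. *Trudy Moskov. Mat. Obšč.*, 1970.
- Barreira, L. and Pesin, Ya. *Nonuniform Hyperbolicity*. Cambridge, 2007.
- Bowen, R. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer, 1975.
- Brandenbursky, M. and Khanevsky, M. $C^0$-gap between entropy-zero Hamiltonians and autonomous diffeomorphisms of surfaces. arXiv:2105.15038, 2021.
- Chen, R. and Tao, M. Data-driven prediction of general Hamiltonian dynamics via learning exactly-symplectic maps. *ICML*, 2021.
- Dupont, E., Doucet, A., and Teh, Y. W. Augmented neural ODEs. *NeurIPS*, 2019.
- Gelfreich, V. and Vieiro, A. Interpolating vector fields for near identity maps and averaging. *Nonlinearity*, 2018.
- Gorodetski, A. On stochastic sea of the standard map. *Comm. Math. Phys.*, 2012.
- Greydanus, S., Dzamba, M., and Yosinski, J. Hamiltonian neural networks. *NeurIPS*, 2019.
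- Halmos, P. R. In general a measure preserving transformation is mixing. *Ann. of Math.*, 1944.
- Katok, A. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS*, 1980.
- Katok, A. and Hasselblatt, B. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge, 1995.
- Khanevsky, M. Hofer's distance between eggbeaters and autonomous Hamiltonian diffeomorphisms on surfaces. arXiv:2205.15806, 2022.
- Kolman, P. and Matoušek, J. Crossing number, pair-crossing number, and expansion. *J. Combin. Theory B*, 2004.
- Lax, P. D. Approximation of measure preserving transformations. *Comm. Pure Appl. Math.*, 1971.
- Leighton, F. T. New lower bound techniques for VLSI. *Math. Systems Theory*, 1984.
- Leplaideur, R. Local product structure for equilibrium states. *Trans. AMS*, 2000.
- Li, Q., Lin, T., and Shen, Z. Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.*, 2023.
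- McCluskey, H. and Manning, A. Hausdorff dimension for horseshoes. *Ergodic Theory Dynam. Systems*, 1983.
- Neishtadt, A. I. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.*, 1984.
- Oliveira, F. Positive topological entropy for the standard map. arXiv:2404.02209, 2024.
- OpenAI. Positive metric entropy for the standard map at large parameters. Preprint, github.com/openai/math, 2026.
- Pach, J. and Wenger, R. Embedding planar graphs at fixed vertex locations. *Graphs Combin.*, 2001.
- Sinden, F. W. Topology of thin film RC circuits. *Bell System Tech. J.*, 1966.
- Young, L.-S. Entropy of continuous flows on compact 2-manifolds. *Topology*, 1977.

## A. Mathematical Proof

### A.1 Proof of Thm. 2

Let $n=\lceil\sqrt2(L+1)/\varepsilon\rceil$, and divide the unit square into $N=n^2$ closed cells of side $1/n$. By area preservation, the image of any $k$ cells meets at least $k$ cells. Hall's theorem gives a permutation $\sigma$ of the cells with $\phi(Q)\cap\sigma(Q)\ne\emptyset$. Hence

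$$x\in Q,\ y\in\sigma(Q)\ \Longrightarrow\ \operatorname{dist}(y,\phi x)\le\sqrt2(L+1)/n\le\varepsilon.\tag{2}$$

Put $\kappa=\eta/6$. The *core* of a cell is the concentric closed square of side $a=(1-\kappa)/n$.

**Lemma 1.** *There are disjoint smooth simple closed curves in the open unit square, one for each cycle of $\sigma$, with the following properties. Each curve meets only the cores of its own cycle, in the order given by $\sigma$. It crosses each once, along the vertical midline, and stays straight slightly beyond it. Its length from entering one core to entering the next is $O(n)$, with an absolute constant.*

*Proof.* Number the cells $Q_1,\dots,Q_N$ so that each cycle is a consecutive block, in its cyclic order.

In each column of the grid, draw $2N$ disjoint *lanes* from bottom to top. Number them left to right in odd columns and right to left in even columns. Over the heights of the core of $Q_i$, and slightly beyond, all lanes in its column are vertical. There lane $2i$ is the midline, and the others lie in the left or right margin of the cell, as their order dictates. Between consecutive cores, join corresponding lanes by straight segments. These are disjoint because the order is preserved. Each lane has length at most 2 per column.

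Join consecutive columns by nested U-turns, alternately in the top and bottom margins of the square. Nested turns reverse the left-right order, so they match the numbering. We now have $2N$ disjoint lanes of length $O(n)$ running through all columns.

At the far end, join lane $2i-1$ to lane $2i$ for every $i$. At the near end, for each block $\{i,\dots,j\}$, join lane $2l$ to lane $2l+1$ for $i\le l<j$. Then join lane $2j$ to lane $2i-1$ by a turn enclosing these.

The curve of this block runs through lanes $2i-1,2i,\dots,2j$ in order, so it meets the cores of $Q_i,\dots,Q_j$ in order. Between successive cores it uses at most three lanes. Finally, round the corners. ∎

**Thickening the curves.** Parametrize each curve by arclength as $z(s)$, with unit normal $\nu(s)$, and set

$$\Psi(s,u)=z(s)+u\,b(s)\,\nu(s),\qquad |u|\le\tfrac12 .$$

The smooth width $b(s)$ equals $a$ in the cores. It falls monotonically to $b_0>0$ on the straight stretches just outside them, and equals $b_0$ elsewhere. For small $b_0$, the maps $\Psi$ embed disjoint annuli. Each annulus contains the cores of its cycle and meets no other core.

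Call the curves $u=\text{const}$ *tracks*. Since $z$ is straight wherever $b>b_0$, small $b_0$ gives $|\partial_s\Psi|\le2+|b'|/2$. So each track has length at most $C_0n$ from entering one core to entering the next, with $C_0$ absolute.

Let $Z$ be the part of the cores where $|u|\le(1-\kappa)/2$. Its area is $(1-\kappa)^3\ge1-3\kappa$.

**Part (a).** Choose a smooth $\chi$ with compact support in $(-\frac12,\frac12)$, with $\chi(u)=u$ for $|u|\le(1-\kappa)/2$ and $\int|\chi'|\le2$. Put $H\circ\Psi=\pm a^2\chi(u)$ on the annuli and $H=0$ elsewhere. The tracks through $Z$ are periodic orbits, and we choose each sign so that $s$ increases along them.

On $Z$ the speed is $a$, so crossing a core takes exactly one unit of time. Let $x\in Z\cap Q$ be off the entrance edge of its core. By time 1 it has left that core and has not passed the next one. So if $f^1x\in Z$, then $f^1x\in\sigma(Q)$, and (2) gives $e(x)\le\varepsilon$. The flow preserves area, so $Z\cap f^{-1}Z$ has area at least $1-6\kappa=1-\eta$. By the coarea formula,

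$$\|\nabla H\|_{L^1}\le a^2\Big(\int|\chi'|\Big)\,N\,C_0n\le2C_0n\le C/\varepsilon .$$

**Part (b).** On the annuli put

$$X=C_0n\,v(s)\,\tilde\chi(u)\,\partial_s\Psi/|\partial_s\Psi|,$$

and put $X=0$ elsewhere. Here $v$ and $\tilde\chi$ are smooth with values in $[0,1]$. The cutoff $\tilde\chi$ has compact support in $(-\frac12,\frac12)$ and equals 1 for $|u|\le(1-\kappa)/2$. The function $v$ equals 1 except in the first $\kappa$-fraction of each core, where it has a zero.

A point of $Z\cap Q$ beyond this fraction reaches the core of $\sigma(Q)$ by time 1, and it cannot pass the zero there. Such points have area $(1-\kappa)^4\ge1-\eta$, and (2) applies to them.

**The weighted loss.** In (a) we have $\int w\le C/\varepsilon$, uniformly in $\eta$. For $\alpha<1$, Hölder's inequality gives

$$\mathcal L_\alpha\le(\varepsilon^2+\eta^{1-\alpha})(C/\varepsilon)^\alpha .$$

Let $\eta\to0$ and then $\varepsilon\to0$. ∎

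### A.2 Proof of Thm. 3

**Lemma 2** (horseshoe). *If $\phi$ has positive topological entropy, there are $k\ge1$ and a closed rectangle $R$ in a chart, with $\phi(R)\cap R=\emptyset$, such that:*

- *$R$ contains two disjoint closed strips $R_0^+,R_1^+$ running from bottom to top and avoiding its left and right sides;*
- *the images $R_i^-=\phi^k(R_i^+)$ are strips in $R$ running from left to right and avoiding its top and bottom;*
- *$\phi^k$ sends the two long sides of $R_i^+$ to the two ends of $R_i^-$, and the two ends to the two long sides.*

*Proof.* By Katok (1980), $\phi$ has a hyperbolic periodic point with a transverse homoclinic point. It then has such points of arbitrarily large period; choose one that is not fixed. The Birkhoff–Smale theorem gives a horseshoe of the stated form in any neighborhood of this point (Katok and Hasselblatt, 1995, Thm. 6.5.5). A small enough neighborhood is disjoint from its image. ∎

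A *$\pm$-crossing* of a path is a compact time interval on which the path stays in one strip $R_i^\pm$ and joins its two long sides. There are $d_0,r>0$ with the following properties.

- **(H1)** On any crossing, the path has diameter at least $d_0$.
- **(H2)** If $I$ is a $\pm$-crossing of $\gamma$, then any path uniformly within $r$ of $\phi^{\pm k}\circ\gamma|_I$ has two $\pm$-crossings with disjoint interiors.
- **(H3)** There is a nonempty open set $U\subset R$ such that every path from $U$ to the complement of $R$ has a crossing.

(H1) holds by compactness. For (H2) with sign $+$, the image path lies in some $R_i^-$ and joins the left and right sides of $R$. It has positive distance from the top and bottom, and both $R_j^+$ have positive distance from the left and right sides. So every sufficiently close path crosses both $R_j^+$. The other sign is symmetric. For (H3), let $U$ be the region lying between the two vertical strips and between the two horizontal strips. A path from $U$ crosses one of the four strips before it first reaches $\partial R$.

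For a trajectory $\gamma(t)=f^tx$, write $e(t)=e(\gamma(t))$, $w(t)=w(\gamma(t))$ and $\operatorname{cost}(I)=\int_Ie^2w\,dt$.

**Lemma 3.** *There is $\beta>0$, independent of $X$, with the following property. If $I$ is a compact interval with $\operatorname{diam}\gamma(I)\ge d_0$ and $\sum_{j=-k}^{k-1}\operatorname{cost}(I+j)\le\beta$, then*

$$\operatorname{dist}\big(\gamma(t\pm k),\phi^{\pm k}\gamma(t)\big)\le r\qquad\text{for all }t\in I .$$

*Proof.* Put $d_j=d_0(2L)^{-j}$. The function $e(t)$ is Lipschitz, with $|e'|\le Lw$ almost everywhere.

Suppose an interval $J$ has cost at most $\beta$, and $\gamma(J)$ or $\gamma(J+1)$ has diameter at least $d_k$. Then $\int_Jw\ge d_k$, so $\min_Je^2\le\beta/d_k$. Integrating $(e^3)'$ gives

$$\max_Je^3\le(\beta/d_k)^{3/2}+3L\beta=:\tau^3 .$$

Thus on $J$ both $\operatorname{dist}(\gamma(t+1),\phi\gamma(t))$ and $\operatorname{dist}(\gamma(t),\phi^{-1}\gamma(t+1))$ are at most $L\tau$.

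Choose $\beta$ so small that $2L\tau\le d_k$ and $kL^k\tau\le r$. If $0\le j<k$ and $\operatorname{diam}\gamma(I\pm j)\ge d_j$, the preceding bound gives

$$\operatorname{diam}\gamma(I\pm(j+1))\ge d_j/L-2L\tau\ge d_{j+1}.$$

By induction, all $k$ steps in either direction have error at most $L\tau$. The accumulated error is at most $kL^k\tau\le r$. ∎

*Proof of Thm. 3.* Let $N^\pm(x)$ be the largest number of $\pm$-crossings of $t\mapsto f^tx$ in $[0,1]$ with disjoint interiors. These functions are upper semicontinuous, and bounded by $\|X\|_\infty/d_0$.

Put $\Phi(x)=\operatorname{cost}([-k,k])$. In a largest family of crossings, at most $\Phi(x)/\beta$ violate the cost condition of Lemma 3. By (H1), Lemma 3 and (H2), each remaining crossing $I$ yields two crossings inside $I\pm k$. Hence

$$N^\pm(f^{\pm k}x)\ge2N^\pm(x)-2\Phi(x)/\beta .$$

The flow preserves area, so $\int N^\pm\circ f^{\pm k}=\int N^\pm$ and $\int\Phi=2k\mathcal L_1$. Integrating therefore gives

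$$\int N^\pm\le4k\mathcal L_1/\beta .$$

Let $r_1=\operatorname{dist}(R,\phi R)>0$. If $x\in U$ and $e(x)<r_1$, then $f^1x\notin R$, so $N^+(x)+N^-(x)\ge1$ by (H3). With Markov's inequality,

$$\operatorname{area}(U)\le\big(8k/\beta+r_1^{-2}\big)\,\mathcal L_1 .$$

This proves $\mathcal L_1\ge c$. Finally, $e\le1$ and Hölder's inequality give $\mathcal L_1\le\mathcal L^{1-1/s}(1+2\|X\|_{L^s})$. ∎

### A.3 Proof of Thm. 4

We first collect the standard hyperbolic theory that we need. In case (a), set $D=2$.

**Lemma 4.** *In either case there are a $\phi$-invariant probability measure $\mu$, a set $Y$ with $\mu(Y)>0$, a measurable map $[\cdot,\cdot]:Y\times Y\to\mathbb T^2$, and constants $A,\lambda>1$ such that:*

1. *$\mu(B(x,r))\le Ar^D$ for all $x$ and $r$;*
2. *for $j\ge0$, both $\operatorname{dist}(\phi^jz,\phi^j[z,z'])$ and $\operatorname{dist}(\phi^{-j}z',\phi^{-j}[z,z'])$ are at most $A\lambda^{-j}$;*
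3. *the image of $\mu|_Y\times\mu|_Y$ under $[\cdot,\cdot]$ is absolutely continuous with respect to $\mu$.*

*In case (a), $\mu$ is area.*

*Proof.* In both cases $[z,z']$ is the point $W^s_{\rm loc}(z)\cap W^u_{\rm loc}(z')$.

(a) By Ruelle's inequality and area preservation, the Lyapunov exponents are nonzero on a set of positive area. Let $Y$ be a subset of a Pesin block with positive area and small diameter. On $Y$ the local manifolds have uniform size, vary continuously, and contract uniformly. This defines the bracket and gives property 2.

Both laminations are absolutely continuous (see Barreira and Pesin, 2007, for all these facts). Let $Z$ have zero area. For almost every $z'\in Y$, the set $Z\cap W^u_{\rm loc}(z')$ has zero length. For such $z'$, the points $z\in Y$ whose local stable manifolds meet this set have zero area. Fubini's theorem gives property 3.

(b) On the basic set, area preservation gives $\|d\phi^j|_{E^u}\|\,\|d\phi^j|_{E^s}\|\asymp1$ uniformly in $j$. So the stable and unstable pressure equations have the same root. By McCluskey and Manning (1983), the two roots add up to $D$. Hence the potential $-\frac D2\log\|d\phi|_{E^u}\|$ has pressure zero.

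Let $\mu$ be its equilibrium state, which is a Gibbs measure (Bowen, 1975) with local product structure (Leplaideur, 2000). Taking $Y$ to be a small rectangle of positive measure gives properties 2 and 3.

For $x$ in the basic set and small $r$, bounded distortion gives times $j_\pm$ with

$$\|d\phi^{j_+}|_{E^u_x}\|\asymp r^{-1}\asymp\|d\phi^{-j_-}|_{E^s_x}\|,$$

such that the points of the basic set in $B(x,r)$ follow $x$ within a small fixed distance from time $-j_-$ to time $j_+$. The unstable expansion over this orbit segment is $\asymp r^{-2}$. The Gibbs property then gives $\mu(B(x,r))\le C(r^{2})^{D/2}$. Doubling the radius handles arbitrary centers. ∎

Let $G$ be the complete graph $K_8$ with each edge replaced by a path of three edges. It has 64 vertices and 84 edges.

**Lemma 5.** *Assign a point $z_v\in\mathbb T^2$ to each vertex of $G$, and a path-connected set $\Gamma_g$ containing $z_u$ and $z_v$ to each edge $g=uv$. Then $\Gamma_g\cap\Gamma_{g'}\ne\emptyset$ for two edges with no common vertex.*

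*Proof.* Suppose not. Choose a path from $z_u$ to $z_v$ in each $\Gamma_g$. Approximate these by polygonal paths with the same endpoints, keeping the paths of non-adjacent edges disjoint. Their union is a finite graph embedded in $\mathbb T^2$.

For each original vertex $u$ of $K_8$, let $S_u$ be the union of the seven paths at $u$. These eight sets are connected and pairwise disjoint. The middle path between $u$ and $v$ meets $S_u$ and $S_v$, but no other such set and no other middle path. It contains an arc from $S_u$ to $S_v$ whose interior avoids both.

So the embedded graph has a $K_8$ minor, and $K_8$ embeds in the torus. But by Euler's formula, a simple toroidal graph on 8 vertices has at most 24 edges, while $K_8$ has 28. ∎

*Proof of Thm. 4.* For a constant $C_1\ge1$ to be chosen, put

$$\delta=\big(C_1\varepsilon^2\log(1/\varepsilon)\big)^{1/(4-D)},\qquad\rho=(L+1)\delta,\qquad n=\Big\lceil\frac{\log(A/\delta)}{\log\lambda}\Big\rceil .$$

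For small $\varepsilon$ we have $\varepsilon\le\delta<\frac12$. Hence $1\le n\le C\log(1/\varepsilon)$, with $C$ independent of $C_1$.

**Step 1: a random drawing.** Choose the points $z_v$ independently with law $\mu|_Y/\mu(Y)$, and orient the edges of $G$. The *seeds* of an edge $g=uv$ are $z_u$, $[z_u,z_v]$ and $z_v$. Its *sites* are the points $\phi^j\xi$, where $\xi$ is one of its seeds and $|j|\le n$. Counted with their labels, there are $252(2n+1)$ sites in all.

For each site $y$, let $x_y$ be $y$ plus an independent uniform vector in the disc of radius $\delta$. Put

$$\Gamma_g=\bigcup_{y\text{ a site of }g}\big(\overline B(y,\rho)\cup\gamma_{x_y}\big).$$

By property 3, the laws of $z_v$ and of $[z_u,z_v]$ have densities with respect to $\mu$. Let $E$ be the set where both densities are at most $M$, and let $\Omega$ be the event that all seeds lie in $E$. Fix $M$, independently of $\varepsilon$ and $X$, so that $\mathbb P(\Omega)\ge3/4$.

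Restrict to the event that the seed of a given site $y$ lies in $E$. By invariance of $\mu$, the unnormalized law of $y$ on this event is at most $M\mu$. By property 1, that of $x_y$ has density at most $MA\delta^{D-2}$ with respect to area. Edges with no common vertex use independent random variables, so for their sites these bounds multiply.

**Step 2: the sets are connected.** By Markov's inequality and a union bound,

$$\mathbb P\big(\Omega,\ e(x_y)>\delta\text{ for some }y\big)\le Cn\,\delta^{D-2}\,\frac{\varepsilon^2}{\delta^2}\le\frac{C}{C_1}.$$

Choose $C_1$ so that this is at most $1/4$. With probability at least $1/2$, the event $\Omega$ holds and every $e(x_y)\le\delta$.

In that case $\gamma_{x_y}$ joins $\overline B(y,\rho)$ to $\overline B(\phi y,\rho)$ for every site $y$. So the sites of each seed contribute a path-connected set. By property 2, the balls at $\phi^nz_u$ and $\phi^n[z_u,z_v]$ overlap, as do the balls at $\phi^{-n}[z_u,z_v]$ and $\phi^{-n}z_v$. Thus every $\Gamma_g$ is path-connected and contains $z_u$ and $z_v$. By Lemma 5, two edges with no common vertex have intersecting sets.

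**Step 3: a flow arc passes near an independent site.** Let $y,y'$ be sites of edges with no common vertex. If $\gamma_{x_y}$ meets $\gamma_{x_{y'}}$, then $x_{y'}$ lies on the full trajectory of $x_y$. This is the only place where autonomy is used. A trajectory has zero area, and $x_{y'}$ is independent of $x_y$ and has a density. So this event has probability zero.

Almost surely, then, the intersection in Step 2 involves a ball. After possibly exchanging the two sites, this implies $y'\in\mathcal N_{3\rho}(\gamma_{x_y})$. Summing over the $O(n^2)$ ordered pairs and using Step 1,

$$\frac12\le Cn^2\delta^{D-2}\int\mu\big(\mathcal N_{3\rho}(\gamma_x)\big)\,dx.\tag{3}$$

In case (a), this is (1).

**Step 4: from area to length.** The set $\mathcal N_{3\rho}(\gamma_x)$ is covered by at most $1+\ell(x)/\rho$ balls of radius $4\rho$. Property 1 and (3) give

$$c\le n^2\big(\delta^{2D-2}+\delta^{2D-3}\,V(X)\big).$$

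Since $D>1$, the term $n^2\delta^{2D-2}$ tends to zero with $\varepsilon$. For small $\varepsilon$ we conclude that

$$V(X)\ge c\,n^{-2}\delta^{3-2D}\ge c\,\varepsilon^{-\theta}\log^{-2-\theta/2}(1/\varepsilon),\qquad\theta=\frac{4D-6}{4-D}.$$

This proves (b). For $D=2$ we have $\theta=1$, which proves (a). ∎
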